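# Sparse envelopes without normality: exact worst-case variance and a local minimax bound

Claude

*Autonomous unpublished manuscript*

## Summary

The efficiency guarantees for the sparse envelope estimator assume normal errors, although the model only requires the material and immaterial errors to be uncorrelated. We determine how far the guarantees extend when every linear combination of the errors has kurtosis at most $K\geq3$. All dimensions are fixed, the envelope dimension $u$ is known, and the target is one linear function of the coefficients.

With $q>u$ active responses out of $r$, we find the exact worst-case ratio of the estimator's asymptotic variance to that of least squares. It depends only on $K$ and $m=\min\{u,2(q-u),r-u\}$. It equals one when $K=3$. For every $K>3$ it exceeds one once $m\geq2$, and grows linearly in $m$. Keeping the inactive responses, which is harmless under normality, can multiply the variance by an arbitrary factor.

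We then find the exact local asymptotic minimax risk, over all estimators, among error distributions that are close to normal and obey the kurtosis bound. It is the value of a convex programme involving the nuclear norm. Given $K$, a one-step estimator attains this risk, and is asymptotically at least as efficient as least squares under every distribution obeying the bound.

*Some key words:* Envelope model; Inactive response; Kurtosis; Local asymptotic minimaxity; Nuclear norm; Oracle property.

## 1. Introduction

### 1·1. *Background*

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$, where

$$Y=\alpha+\beta(X-\mu_X)+\varepsilon. \tag{1}$$

The error has mean zero and is independent of $X$, whose mean is $\mu_X$. Both $\varepsilon$ and $X$ have finite fourth moments, and their covariance matrices $\Sigma$ and $\Sigma_X$ are nonsingular.

The envelope model of Cook et al. (2010) ties $\beta$ to the eigenspaces of $\Sigma$, so that the residual covariance matrix carries information about $\beta$. Su et al. (2016) introduced a sparse version in which some responses are inactive. Their Theorem 4 shows that, with finite fourth moments and suitable tuning, a penalized estimator has the same limiting distribution as an oracle estimator that knows which responses these are. Their Propositions 4 and 5 show that, for normal errors, the oracle is at least as efficient as an envelope fitted to the active responses alone, which in turn is at least as efficient as least squares. Thus the oracle can be matched without normality, but the case for matching it rests on normality.

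Other work on nonnormal errors establishes asymptotic normality of envelope estimators (Su & Cook, 2012), using the theory of Shapiro (1986), or replaces the normal likelihood by an elliptical one (Forzani & Su, 2021). Khare & Su (2024) develop the case for keeping responses with zero coefficients outside the envelope setting. In heteroscedastic regression it is classical that a normal likelihood can lose efficiency under heavy tails by relying on second moments (Carroll & Ruppert, 1988, Ch. 2); the function $\phi$ in § 2·2 expresses this familiar scalar trade-off. We know of no earlier sharp efficiency bound for envelope estimators over a nonparametric class of errors, and of no corresponding minimax result.

We obtain both. The central observation is that nonnormality enters through a single bilinear form in the errors, whose worst-case variance depends on the nuclear norm of its matrix. Normal and elliptical calculations involve only the Frobenius norm, so they miss the dependence on dimension.

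We write $\langle M,N\rangle=\mathrm{tr}(M^{\rm T}N)$. The Frobenius norm is $\|M\|$, and $\|M\|_*$ is the sum of the singular values. Pairs of matrices carry the sum of the two inner products. Coordinate vectors are denoted by $e_i$ and sample averages by a bar. Proofs are in the Appendix.

### 1·2. *Sparse envelopes*

The sparse envelope model states that

$$\beta=\Gamma\eta,\quad \Sigma=\Gamma\Omega\Gamma^{\rm T}+\Gamma_0\Omega_0\Gamma_0^{\rm T},\quad \Gamma=\begin{pmatrix}\Gamma_{\mathcal A}\\0\end{pmatrix},\quad \Gamma_0=\begin{pmatrix}\Gamma_{\mathcal A,0}&0\\0&I_{r-q}\end{pmatrix}. \tag{2}$$

Here $(\Gamma_{\mathcal A},\Gamma_{\mathcal A,0})$ is orthogonal and $\Gamma_{\mathcal A}\in\mathbb R^{q\times u}$ has no zero row. The first $q$ responses are called active and the others inactive. The envelope $\mathrm{span}(\Gamma)$ is the smallest $\Sigma$-invariant subspace containing the columns of $\beta$; equivalently, the columns of $\eta,\Omega\eta,\Omega^2\eta,\ldots$ span $\mathbb R^u$. We assume that $1\leq u<q\leq r$ and that $u$ is known. As in Su et al. (2016), the material error $\Gamma^{\rm T}\varepsilon$ and the immaterial error $\Gamma_0^{\rm T}\varepsilon$ are uncorrelated but need not be independent.

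Let $\hat\beta_{\rm ols}$ be the least squares estimator. Let $\hat\Sigma_{\rm res}$, $\hat\Sigma_Y$ and $\hat\Sigma_X$ be the sample covariance matrices of the residuals, responses and predictors. The oracle envelope estimator is $GG^{\rm T}\hat\beta_{\rm ols}$, where $G$ minimizes

$$\log|G^{\rm T}\hat\Sigma_{\rm res}G|+\log|G^{\rm T}\hat\Sigma_Y^{-1}G| \tag{3}$$

over semi-orthogonal $r\times u$ matrices whose last $r-q$ rows vanish. The active envelope estimator is defined in the same way after deleting the inactive responses.

Our target is $\psi=\langle C,\beta\rangle$, where $C\neq0$ is a fixed matrix whose last $r-q$ rows vanish. A single coefficient is the leading case. We write $v_O$, $v_{\mathcal A}$ and $v_{\rm ols}$ for the asymptotic variances of $n^{1/2}(\hat\psi-\psi)$ for the oracle envelope, active envelope and least squares estimators. Under the conditions of Theorem 4 of Su et al. (2016), $v_O$ is also the asymptotic variance of their sparse envelope estimator.

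## 2. Efficiency under bounded kurtosis

### 2·1. *Asymptotic variance*

Write $\Omega_0=RR^{\rm T}$, where $R$ is block lower triangular with symmetric positive-definite diagonal blocks of orders $q-u$ and $r-q$. Put $D=(\Gamma\Omega^{1/2},\Gamma_0R)$, so that $DD^{\rm T}=\Sigma$, and standardize:

$$z=\begin{pmatrix}z_1\\z_2\end{pmatrix}=D^{-1}\varepsilon,\qquad x=\Sigma_X^{-1/2}(X-\mu_X),\qquad \begin{pmatrix}C_1\\C_2\end{pmatrix}=D^{\rm T}C\Sigma_X^{-1/2}.$$

The upper blocks have $u$ rows. Then $v_{\rm ols}=\|C_1\|^2+\|C_2\|^2$.

Let $\mathcal D$ be the space of $(r-u)\times u$ matrices whose last $r-q$ rows vanish. Moving $\Gamma$ in the direction $\Gamma_0\Delta$, with $\Delta\in\mathcal D$, changes the standardized coefficients and cross-covariance at the rates

$$A(\Delta)=R^{-1}\Delta\eta\Sigma_X^{1/2},\qquad B(\Delta)=R^{-1}\Delta\Omega^{1/2}-R^{\rm T}\Delta\Omega^{-1/2}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T=\{(A(\Delta),B(\Delta)):\Delta\in\mathcal D\}$, and define $(L_O,M_O)=\Pi(C_2,0)$.

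**Proposition 1.** *Under* (1) *and* (2), *the oracle envelope estimator of $\psi$ has influence function $z_1^{\rm T}C_1x+z_2^{\rm T}L_Ox+z_2^{\rm T}M_Oz_1$, and*

$$v_O=\|C_1\|^2+\|L_O\|^2+E(z_2^{\rm T}M_Oz_1)^2. \tag{4}$$

For normal errors, (4) becomes $v_N=\|C_1\|^2+\|L_O\|^2+\|M_O\|^2$, the variance in Proposition 4 of Su et al. (2016). It also equals $v_N$ whenever the material and immaterial errors are independent. This is an instance of the asymptotic robustness known from factor analysis (Anderson & Amemiya, 1988).

### 2·2. *Comparison with least squares*

We measure tail weight by

$$\mathrm{kurt}(\varepsilon)=\sup_{y\neq0}\frac{E(y^{\rm T}\varepsilon)^4}{(y^{\rm T}\Sigma y)^2},$$

which equals 3 for normal errors. For $K\geq3$, set

$$\delta=K-3,\qquad m=\min\{u,\,2(q-u),\,r-u\},\qquad \kappa=\min\left\{2+\frac{\delta(m+2)}3,\ \frac{K(m+2)}6\right\}.$$

For $c\geq0$ define

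$$\phi(c)=\max_{0\leq t\leq1}\{t^2+ct(1-t)\}=\begin{cases}1,&c\leq2,\\ c^2/\{4(c-1)\},&c>2.\end{cases}$$

**Theorem 1.** *Fix $p$, $u$, $q$, $r$ and $K\geq3$. Over all parameters satisfying* (2), *all targets $\psi$, and all errors with $\mathrm{kurt}(\varepsilon)\leq K$,*

$$\sup\frac{v_O}{v_{\rm ols}}=\phi(\kappa),\qquad \sup_{v_N>0}\frac{v_O}{v_N}=\kappa .$$

*Neither supremum changes if $\psi$ must be a single coefficient.*

**Corollary 1.** *The inequality $v_O\leq v_{\rm ols}$ holds throughout the class in Theorem* 1 *if and only if $K\leq4$ when $m=1$, and if and only if $K=3$ when $m\geq2$.*

The guarantee against least squares therefore extends, in every dimension, to all errors whose kurtosis is at most that of the normal distribution. Symmetry is not needed. When $m\geq2$, no larger kurtosis bound will do. The second supremum gives the exact factor by which the normal-theory formula can understate the variance.

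Table 1. *The worst-case ratio $\phi(\kappa)$ in Theorem* 1

| | $m=1$ | $m=2$ | $m=10$ | $m=50$ |
|---|---|---|---|---|
| $K=3$ | 1 | 1 | 1 | 1 |
| $K=4$ | 1 | 1·07 | 1·80 | 5·10 |
| $K=6$ | 1·13 | 1·33 | 3·27 | 13·25 |
| $K=9$ | 1·45 | 1·80 | 4·76 | 19·75 |

For elliptical errors with kurtosis $K$, the last term of (4) is $(K/3)\|M_O\|^2$. The same proof then gives the worst-case ratio $\phi(K/3)$, which equals one for $K\leq6$ and does not depend on $m$. Experiments with multivariate $t$ errors cannot reveal the growth in Table 1.

### 2·3. *The inactive responses*

Section 3·1 shows that a kurtosis bound alone does not control $v_O/v_{\mathcal A}$. We therefore consider a setting favourable to the inactive responses, in which the active errors are exactly normal.

*Assumption* 1. Given a random matrix $\Xi$, the error is $N(0,\Xi)$, and the upper left $q\times q$ block of $\Xi$ is nonrandom.

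Let $m_0=\min(u,q-u,r-q)$ and $\kappa_0=1+\delta(m_0+1)/3$.

**Theorem 2.** *Fix $p$, $u<q<r$ and $3\leq K\leq6$. Over all parameters satisfying* (2), *all errors satisfying Assumption* 1 *and $\mathrm{kurt}(\varepsilon)\leq K$, and all targets with $v_{\mathcal A}>0$,*

$$\sup\frac{v_O}{v_{\mathcal A}}=\phi(\kappa_0).$$

*In particular, keeping the inactive responses is harmless throughout this class if and only if $\delta\leq3/(m_0+1)$.*

The inactive responses also affect the total asymptotic variance, by which we mean the sum over the $qp$ coefficients of the active responses.

**Proposition 2.** *Under* (1), (2) *and $\mathrm{kurt}(\varepsilon)\leq4$, the total asymptotic variance of the active envelope estimator never exceeds that of least squares. For the oracle envelope estimator this fails under every bound $K>3$, already with $(p,u,q,r)=(1,2,3,4)$.*

### 2·4. *A lower bound for all estimators*

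We next ask whether another estimator could secure the variance $v_N$, at least for nearly normal errors. Fix $\alpha$, the distribution of $X$, and a parameter $(\beta,\Sigma)$ satisfying (2). Let $\mathcal P_K(\gamma)$ consist of the models (1)–(2) that have the same $u$ and the same active responses, and satisfy the following conditions:

(i) their parameters obey $\|\beta'-\beta\|+\|\Sigma'-\Sigma\|\leq\gamma$;

(ii) their error distribution has kurtosis at most $K$ and is within total variation distance $\gamma$ of $N(0,\Sigma)$.

The local risk of a sequence of estimators is

$$\mathcal R_K(\hat\psi)=\lim_{\ell\to\infty}\lim_{\gamma\to0}\limsup_{n\to\infty}\sup_{P\in\mathcal P_K(\gamma)}E_P\min[n\{\hat\psi-\psi(P)\}^2,\ell].$$

Define

$$J_K(M)=\frac K3\|M\|^2+\frac{K-3}6\|M\|_*^2$$

and

$$v_K^*=\|C_1\|^2+\min\left\{\|L\|^2+J_K(M):(L-C_2,M)\perp\mathcal T\right\}. \tag{5}$$

The objective is strongly convex. Hence the minimizer $(L_K,M_K)$ is unique and depends continuously on $(C_2,\Pi)$.

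**Theorem 3.** *For every $K\geq3$, every parameter satisfying* (2) *and every sequence of estimators, $\mathcal R_K(\hat\psi)\geq v_K^*$. This includes estimators that know which responses are active.*

At $K=3$ the minimizer is $(L_O,M_O)$, so $v_3^*=v_N$. For $K>3$ we have $J_K(M)>\|M\|^2$ unless $M=0$, so $v_K^*>v_N$ whenever $M_O\neq0$. Thus, whenever the oracle's influence function uses the residual covariances, no estimator achieves its normal-theory variance uniformly near the normal distribution.

### 2·5. *An estimator attaining the bound*

The following construction uses $u$ and $K$, but not the identity of the active responses. For an orthogonal matrix $(G,G_0)$, let $\hat\Omega=G^{\rm T}\hat\Sigma_{\rm res}G$, factor $G_0^{\rm T}\hat\Sigma_{\rm res}G_0=\hat R\hat R^{\rm T}$ as in § 2·1, and put

$$N_1=\hat R^{-1}G_0^{\rm T}\hat\beta_{\rm ols}\hat\Sigma_X^{1/2},\qquad N_2=\hat R^{-1}G_0^{\rm T}\hat\Sigma_{\rm res}G\hat\Omega^{-1/2}. \tag{6}$$

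*Algorithm* 1. The one-step estimator.

1. Minimize (3) without sparsity constraints. Set to zero the rows of norm below $n^{-1/4}$ and declare those responses inactive. Orthonormalize and complete the result to a matrix $(G,G_0)$ of the form in (2).
2. Compute $\hat C_2$ and the minimizer $(\hat L,\hat M)$ of (5), with $(G,G_0,G^{\rm T}\hat\beta_{\rm ols},\hat\Omega,\hat R,\hat\Sigma_X)$ in place of $(\Gamma,\Gamma_0,\eta,\Omega,R,\Sigma_X)$.
3. Output $\tilde\psi_K=\langle C,\hat\beta_{\rm ols}\rangle+\langle\hat L-\hat C_2,N_1\rangle+\langle\hat M,N_2\rangle$.

If a step is undefined, output zero. The result does not depend on the choice of bases, because both norms in $J_K$ are orthogonally invariant.

**Theorem 4.** *For every $K\geq3$ and every parameter satisfying* (2), *$\mathcal R_K(\tilde\psi_K)=v_K^*$. Moreover, under every error distribution with $\mathrm{kurt}(\varepsilon)\leq K$, the quantity $n^{1/2}(\tilde\psi_K-\psi)$ is asymptotically normal with mean zero and variance at most*

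$$v_{\rm ols}-\|C_2-L_K\|^2\ \leq\ \min(v_{\rm ols},\,2v_K^*).$$

Theorems 3 and 4 identify $v_K^*$ as the local minimax risk. Although $\tilde\psi_K$ is tuned only to nearly normal errors, it restores the guarantee against least squares over the whole class. At $K=3$ it has the same influence function as the oracle envelope estimator.

## 3. Examples

### 3·1. *One inactive response*

Take $(p,u,q,r)=(1,1,2,3)$, $\Sigma_X=\Omega=1$, $\eta\neq0$ and

$$R=\begin{pmatrix}2^{1/2}&0\\1&1\end{pmatrix}.$$

Choose the target with $C_1=0$ and $C_2=(1,0)^{\rm T}$. Then $\mathcal T$ is spanned by the pair $(\eta(1,-1)^{\rm T},-(1,1)^{\rm T})$. Its counterpart for the active envelope estimator is spanned by $(\eta,-1)$. For normal errors, Proposition 1 gives $v_O/v_{\mathcal A}=1/2$ for every $\eta$.

Now let $s_1,s_2,s_3$ be independent random signs, and take

$$z_1=2^{-1/2}(s_1+s_2),\qquad z_2=\{2^{-1/2}(s_1-s_2),\ s_3\}^{\rm T}.$$

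These errors are bounded and have kurtosis below 3. The product of $z_1$ and the first element of $z_2$ is zero, so Proposition 1 gives

$$v_{\mathcal A}=\frac{\eta^4}{(1+\eta^2)^2},\qquad v_O=\frac{\eta^2(1+2\eta^2)}{4(1+\eta^2)^2},\qquad \frac{v_O}{v_{\mathcal A}}=\frac12+\frac1{4\eta^2}.$$

The response that halves the variance under normality now inflates it by a factor that is unbounded as $\eta\to0$.

### 3·2. *Many inactive responses*

In the next example, the whole normal-theory gain comes from the inactive responses.

**Proposition 3.** *Fix $p$, $u<q<r$, $3\leq K\leq6$ and $0<t<1$. There is a sequence of models satisfying* (2), *Assumption* 1 *and $\mathrm{kurt}(\varepsilon)\leq K$, with $\psi$ a multiple of one coefficient, along which*

$$v_{\rm ols}\to1,\quad v_{\mathcal A}\to1,\quad v_N\to t,\quad v_O\to t^2+\kappa_0t(1-t),\quad v_K^*\to\left(1+\frac{1-t}{t\kappa_1}\right)^{-1},$$

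*where $\kappa_1=1+\delta(m_0+2)/6$.*

For $K=4$, $m_0=50$ and $t=1/2$, normal theory predicts that the inactive responses reduce the variance from 1 to 0·5. They actually raise it to 4·75, and the smallest local risk of any estimator is about 0·91. For fixed $K>3$ and $t$, the limit of $v_K^*$ tends to one as $m_0\to\infty$, so none of the predicted gain can then be guaranteed.

## 4. Discussion

The distinction between uncorrelated and independent material and immaterial errors does not affect consistency, but it matters for efficiency. Independence preserves the normal-theory variance. If only zero correlation and a kurtosis bound are assumed, the uniform benchmark near the normal distribution is (5).

The extremal sequences in Theorems 1 and 2 have weak signals and nearly matching material and immaterial eigenvalues. At a given parameter the loss may be much smaller, since the upper bounds in Theorem 1 hold with $m$ replaced by $\|M_O\|_*^2/\|M_O\|^2$ when $M_O\neq0$.

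We have not determined the exact minimax risk when the errors may be far from normal, nor the worst-case total variance of the oracle envelope estimator. Dimensions that grow with $n$ are also outside our results.

## Appendix. Proofs

*Proof of Proposition* 1. The map $\Delta\mapsto(A(\Delta),B(\Delta))$ is injective on all $(r-u)\times u$ matrices. Indeed, if both components vanish then $\Delta\eta=0$ and $\Delta\Omega=\Omega_0\Delta$. Hence $\Delta\Omega^j\eta=0$ for every $j$, and so $\Delta=0$.

We have $\hat\Sigma_Y=\hat\Sigma_{\rm res}+\hat\beta_{\rm ols}\hat\Sigma_X\hat\beta_{\rm ols}^{\rm T}$ and $|G^{\rm T}\hat\Sigma_Y^{-1}G|=|G_0^{\rm T}\hat\Sigma_YG_0|/|\hat\Sigma_Y|$. By the block determinant formula, (3) equals, up to a constant,

$$F=\log|I+N_1^{\rm T}N_1|-\log|I-N_2^{\rm T}N_2|,$$

with $N_1,N_2$ as in (6). The population version of $F$ is nonnegative. It vanishes only if $\mathrm{span}(G)$ contains the columns of $\beta$ and is $\Sigma$-invariant, that is, only at the envelope. Compactness and uniform convergence give consistency of the minimizing subspace.

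Parameterize nearby subspaces by

$$(G_\Delta,G_{0,\Delta})=(\Gamma,\Gamma_0)\exp\begin{pmatrix}0&-\Delta^{\rm T}\\\Delta&0\end{pmatrix},\qquad\Delta\in\mathcal D. \tag{A1}$$

The sample moments satisfy

$$\hat\beta_{\rm ols}-\beta=D\,\overline{zx^{\rm T}}\,\Sigma_X^{-1/2}+O_p(n^{-1}),\qquad \hat\Sigma_{\rm res}=D\,\overline{zz^{\rm T}}D^{\rm T}+O_p(n^{-1}).$$

With $Z=(\overline{z_2x^{\rm T}},\overline{z_2z_1^{\rm T}})$, Taylor expansion of (6) gives, uniformly for small $\Delta$,

$$(N_1,N_2)=Z-(A(\Delta),B(\Delta))+O_p(n^{-1}+\|\Delta\|^2). \tag{A2}$$

At $\Delta=0$ we have $F=O_p(n^{-1})$. Hence $(N_1,N_2)=O_p(n^{-1/2})$ at the minimizer $\hat\Delta$, and injectivity gives $\hat\Delta=O_p(n^{-1/2})$. On this scale,

$$F=\|Z-(A(\Delta),B(\Delta))\|^2+O_p(n^{-3/2}),$$

so $(N_1,N_2)=Z-\Pi Z+o_p(n^{-1/2})$ at the minimizer.

Since $GG^{\rm T}\hat\beta_{\rm ols}=\hat\beta_{\rm ols}-G_0\hat RN_1\hat\Sigma_X^{-1/2}$, the error in estimating $\psi$ is

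$$\overline{z_1^{\rm T}C_1x}+\langle(C_2,0),\Pi Z\rangle+o_p(n^{-1/2}).$$

As $\Pi$ is self-adjoint, this gives the stated influence function. Its three terms are uncorrelated, because $x$ is centred and independent of $z$ and $\mathrm{var}(z)=I_r$. This proves (4). □

Two lemmas are needed for the theorems. Write $S(M)=\|M\|_*^2+2\|M\|^2$.

**Lemma A1.** (a) *Let $\Psi$ be a linear functional on quartic forms in $z$ that is nonnegative on nonnegative forms. If $\Psi\{(y^{\rm T}z)^4\}\leq c\|y\|^4$ for all $y$, then*

$$\Psi\{(z_2^{\rm T}Mz_1)^2\}\leq cS(M)/6 .$$

*For each $M$ and $c\geq0$, equality is attained by integration against a finite measure on the unit sphere.*

(b) *If $E(z)=0$, $\mathrm{var}(z)=I_r$ and $\mathrm{kurt}(z)\leq K$, with $K\geq3$, then*

$$E(z_2^{\rm T}Mz_1)^2\leq\min\{2J_K(M),\,KS(M)/6\}.$$

*If $\mathrm{rank}(M)\leq m$, the right side is at most $\kappa\|M\|^2$. If $M$ has rank $m$ and equal nonzero singular values, some such $z$ attains $\kappa\|M\|^2$.*

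*Proof.* Take a singular value decomposition $M=\sum_i\sigma_ia_ib_i^{\rm T}$, and put

$$w_{\pm,i}=2^{-1/2}(b_i^{\rm T}z_1\pm a_i^{\rm T}z_2),\qquad Q_\pm=\sum_i\sigma_iw_{\pm,i}^2 .$$

The $w_{\pm,i}$ are orthonormal coordinates of $z$, and $z_2^{\rm T}Mz_1=(Q_+-Q_-)/2$.

(a) For independent standard normal variables $g_i$, we have $3Q_\pm^2=E_g(\sum_i\sigma_i^{1/2}g_iw_{\pm,i})^4$. Therefore

$$3\Psi(Q_\pm^2)\leq cE_g\Big(\sum_i\sigma_ig_i^2\Big)^2=cS(M). \tag{A3}$$

Since $\Psi(Q_+Q_-)\geq0$, the inequality follows.

For equality, let $\mu_\pm$ be the standard normal distributions on the two orthogonal subspaces with coordinates $w_+$ and $w_-$, and let $P_\pm$ be the projections onto these subspaces. The measure $(c/3)(\mu_++\mu_-)$ integrates $(y^{\rm T}z)^4$ to $c(\|P_+y\|^4+\|P_-y\|^4)\leq c\|y\|^4$. It integrates $(z_2^{\rm T}Mz_1)^2$ to $cS(M)/6$. Weighting it by $\|z\|^4$ and projecting radially onto the sphere preserves the integrals of all quartic forms.

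(b) Part (a) with $\Psi=E$ gives the bound $KS(M)/6$. Since $E(Q_+)=E(Q_-)=\|M\|_*$, inequality (A3) also gives

$$E(z_2^{\rm T}Mz_1)^2\leq\tfrac12\{\mathrm{var}(Q_+)+\mathrm{var}(Q_-)\}\leq KS(M)/3-\|M\|_*^2=2J_K(M).$$

Substituting $\|M\|_*^2\leq m\|M\|^2$ into the two bounds yields $\kappa\|M\|^2$.

For attainment, scale $M$ so that every $\sigma_i=1$, and let $h=Km(m+2)/3$. Define $(Q_+,Q_-)$ as follows.

- If $h\leq2m^2$, let $Q_\pm=m\pm s(h-m^2)^{1/2}$, where $s$ is a random sign.
- If $h>2m^2$, let $(Q_+,Q_-)$ equal each of $(h/m,0)$ and $(0,h/m)$ with probability $m^2/h$, and equal $(0,0)$ otherwise.

In both cases $Q_\pm\geq0$, $E(Q_\pm)=m$, $E(Q_\pm^2)=h$ and $E(Q_+Q_-)\leq m^2$. Let $w_\pm=Q_\pm^{1/2}\theta_\pm$, where $\theta_+$ and $\theta_-$ are uniform on the unit sphere of $\mathbb R^m$ and independent of each other and of $(Q_+,Q_-)$. Then $(w_+,w_-)$ has mean zero and identity covariance, and

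$$E(y_+^{\rm T}w_++y_-^{\rm T}w_-)^4\leq K\|y_+\|^4+K\|y_-\|^4+6\|y_+\|^2\|y_-\|^2\leq K(\|y_+\|^2+\|y_-\|^2)^2 .$$

Complete $z$ with independent standard normal coordinates. This preserves the kurtosis bound because $K\geq3$. Finally, $E(Q_+-Q_-)^2/4=\min(h-m^2,h/2)=\kappa m$. □

**Lemma A2.** *Let $0<t<1$, and let either $k=m$, or $q<r$ and $k=m_0$. There is a sequence of parameters satisfying* (2), *with $\psi$ a fixed multiple of $\beta_{11}$, along which*

$$C_1\to0,\qquad\|C_2\|\to1,\qquad\|L_O\|\to t,\qquad M_O\to\{t(1-t)/k\}^{1/2}U .$$

*Here $U$ has rank $k$ and all its nonzero singular values equal one. In the second case the first $q-u$ rows of $U$ vanish.*

*Proof.* Divide $\{1,\ldots,k\}$ into at most $q-u$ groups of size one or two. Let $j(i)$ be the group containing $i$, and $n_j$ the size of group $j$. Assign numbers $\rho_j$ and $d_i$ as follows.

- In the first case, the first $\max(m-q+u,0)$ groups are pairs. For a pair, $\rho_j=2^{-1/2}$ and its two members have $d_i=\pm2^{-1/2}$. The other groups are singletons with $\rho_j=0$ and $d_i=1$.
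- In the second case, all groups are singletons with $\rho_j=1$ and $d_i=0$.

Set $\rho_j=0$ for unused $j\leq q-u$. By the definitions of $m$ and $m_0$, these groupings exist and $\rho_j=0$ for $j>r-q$. Let $\rho$ be the $(r-q)\times(q-u)$ matrix with diagonal elements $\rho_j$ and zeros elsewhere. In $\mathbb R^{r-u}$ write $f_j=e_{q-u+j}$, omitting any term with $\rho_j=0$. The vectors

$$a_i=d_ie_{j(i)}+\rho_{j(i)}f_{j(i)}\qquad(i\leq k)$$

are orthonormal.

Choose distinct numbers $\lambda_1,\ldots,\lambda_{q-u},\omega_{k+1},\ldots,\omega_u$ in $[1,2]$, and let $\Lambda=\mathrm{diag}(\lambda_j)$. For small $\tau>0$ set

$$\omega_i=\lambda_{j(i)}\exp(\tau d_i)\ \ (i\leq k),\quad\Omega=\mathrm{diag}(\omega_i),\quad R=\begin{pmatrix}\Lambda^{1/2}&0\\-\tau\rho&I\end{pmatrix},\quad\Sigma_X=I_p .$$

Let $s=\{t/(1-t)\}^{1/2}$. The first column of $\eta$ has elements $\tau\eta_i$, where $\eta_i=s(\lambda_{j(i)}/n_{j(i)})^{1/2}$ for $i\leq k$ and $\eta_i=1$ otherwise. Its other columns vanish. The $\omega_i$ are distinct and the $\eta_i$ are nonzero, so the envelope has dimension $u$.

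The matrices $e_je_i^{\rm T}$ with $j\leq q-u$ and $i\leq u$ form a basis of $\mathcal D$, and

$$A(e_je_i^{\rm T})=\tau\eta_i\lambda_j^{-1/2}(e_j+\tau\rho_jf_j)e_1^{\rm T},$$

$$B(e_je_i^{\rm T})=\big[\{(\omega_i/\lambda_j)^{1/2}-(\lambda_j/\omega_i)^{1/2}\}e_j+\tau\rho_j(\omega_i/\lambda_j)^{1/2}f_j\big]e_i^{\rm T}.$$

Let $\tau\to0$. If $i\leq k$ and $j=j(i)$, the pair $(A,B)/\tau$ converges to

$$T_i=(sn_j^{-1/2}e_je_1^{\rm T},\ a_ie_i^{\rm T}).$$

For every other $(j,i)$, the pair $(A,B)$ converges to a nonzero multiple of $(0,e_je_i^{\rm T})$. The second components of all these limits are nonzero and mutually orthogonal. Hence $\Pi$ converges to the projection onto their span.

Put $(A_*,U)=\sum_{i\leq k}T_i$, so that $\|A_*\|^2=s^2k$, and let $C_*=A_*/(sk^{1/2})$. Then

$$\langle(C_*,0),T_i\rangle=sk^{-1/2},\qquad\langle(A_*,0),T_i\rangle=s^2,\qquad\langle(0,U),T_i\rangle=1, \tag{A4}$$

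and these three pairs are orthogonal to the other limiting basis elements. The limiting projection of $(C_*,0)$ is therefore

$$\frac{s}{k^{1/2}(1+s^2)}(A_*,U)=\big(tC_*,\ \{t(1-t)/k\}^{1/2}U\big).$$

It remains to choose the target. Write $C_*=(y^{\rm T},0)^{\rm T}e_1^{\rm T}$ with $y\in\mathbb R^{q-u}$, and let $c=\|\Lambda^{-1/2}y\|$ and $\psi=c\beta_{11}$. Choose orthogonal matrices $(\Gamma_{\mathcal A},\Gamma_{\mathcal A,0})$ whose first rows converge to $(0,y^{\rm T}\Lambda^{-1/2})/c$ and for which $\Gamma_{\mathcal A}$ has no zero row. This is possible because the latter condition holds on a dense set. Then $C_1\to0$ and $C_2\to C_*$. □

*Proof of Theorem* 1. We have $M_O=B(\Delta)$ for some $\Delta\in\mathcal D$. This is an $(r-u)\times u$ matrix and a difference of two matrices of rank at most $q-u$, so its rank is at most $m$. By (4) and Lemma A1(b),

$$v_O\leq\|C_1\|^2+\|L_O\|^2+\kappa\|M_O\|^2\leq\kappa v_N .$$

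Because $(L_O,M_O)$ is an orthogonal projection of $(C_2,0)$,

$$\|L_O\|^2+\|M_O\|^2=\langle C_2,L_O\rangle\leq\|C_2\|\,\|L_O\| .$$

Thus $\|L_O\|=t\|C_2\|$ for some $t\in[0,1]$, and $\|M_O\|^2\leq t(1-t)\|C_2\|^2$. It follows that

$$v_O\leq\|C_1\|^2+\phi(\kappa)\|C_2\|^2\leq\phi(\kappa)v_{\rm ols}.$$

Conversely, use the first case of Lemma A2. Let $\varepsilon=Dz$, where $z$ has the extremal distribution of Lemma A1(b) for $U$. Then $v_{\rm ols}\to1$, $v_N\to t$ and $v_O\to t^2+\kappa t(1-t)$. Taking the supremum over $t$ proves the first equality, and letting $t\to0$ proves the second. □

*Proof of Corollary* 1. We have $\phi(\kappa)=1$ if and only if $\kappa\leq2$. If $m=1$ then $\kappa=K/2$. If $m\geq2$ then $\kappa=2$ at $K=3$, and $\kappa$ is strictly increasing in $K$. □

*Proof of Theorem* 2. Split $M_O$ into its first $q-u$ rows $M_{\mathcal A}$ and its remaining rows $M_{\mathcal I}$. Let $V=D^{-1}\Xi D^{-{\rm T}}$ be the conditional covariance of $z$, so that $E(V)=I_r$. As $R$ is block triangular, Assumption 1 implies that the upper left $q\times q$ block of $V$ is $I_q$. In the partition of $z$ into $z_1$ and $z_2$, therefore, $V_{11}=I_u$ and $V_{21}=(0,W^{\rm T})^{\rm T}$ for a random $(r-q)\times u$ matrix $W$.

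Write $M_{\mathcal I}=\sum_i\sigma_ia_ib_i^{\rm T}$ and $W_{ij}=a_i^{\rm T}Wb_j$. The formula for normal fourth moments, applied given $\Xi$, yields

$$E(z_2^{\rm T}M_Oz_1)^2=\|M_O\|^2+E\Big(\sum_i\sigma_iW_{ii}\Big)^2+E\sum_{i,j}\sigma_i\sigma_jW_{ij}W_{ji}. \tag{A5}$$

The kurtosis bound says that $E\{y^{\rm T}(V-I)y\}^2\leq\delta\|y\|^4/3$ for all $y$. Apply this to the two vectors $2^{-1/2}(\sum_ic_ib_i^{\rm T},\,0,\,\pm\sum_ic_ia_i^{\rm T})^{\rm T}$. Their quadratic forms differ by $2\sum_{i,j}c_ic_jW_{ij}$, so Minkowski's inequality gives

$$E\Big(\sum_{i,j}c_ic_jW_{ij}\Big)^2\leq\delta\|c\|^4/3 .$$

Taking coordinate vectors for $c$ and using Minkowski's inequality again gives

$$E\Big(\sum_i\sigma_iW_{ii}\Big)^2\leq\delta\|M_{\mathcal I}\|_*^2/3 .$$

Taking $c_i=\sigma_i^{1/2}g_i$ and averaging over independent standard normal $g_i$ gives

$$E\Big(\sum_i\sigma_iW_{ii}\Big)^2+\tfrac12E\sum_{i,j}\sigma_i\sigma_j(W_{ij}+W_{ji})^2\leq\delta S(M_{\mathcal I})/3 .$$

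Average these two bounds and use $W_{ij}W_{ji}\leq(W_{ij}+W_{ji})^2/4$. The last two terms of (A5) then sum to at most $\delta(\|M_{\mathcal I}\|_*^2+\|M_{\mathcal I}\|^2)/3$.

For $\Delta\in\mathcal D$ the last $r-q$ rows of $R^{\rm T}\Delta$ vanish, so $\mathrm{rank}(M_{\mathcal I})\leq m_0$. With $t_1^2=\|L_O\|^2+\|M_{\mathcal A}\|^2$, we conclude that

$$v_O\leq\|C_1\|^2+t_1^2+\kappa_0\|M_{\mathcal I}\|^2 .$$

Let $(L',M')$ be the pair in Proposition 1 for the active envelope estimator, padded with $r-q$ zero rows, and let $t_2$ be its norm. The active errors are normal, so $v_{\mathcal A}=\|C_1\|^2+t_2^2\leq v_{\rm ols}$. The first $q-u$ rows of $A(\Delta)$, $B(\Delta)$ and $C_2$ are the corresponding quantities for the active model, and the remaining rows of $C_2$ vanish. Hence $(L'-C_2,M')\perp\mathcal T$, which means that $\Pi(L',M')=(L_O,M_O)$. Consequently

$$t_1^2+\|M_{\mathcal I}\|^2=\langle(L_O,M_O),(L',M')\rangle\leq t_1t_2 . \tag{A6}$$

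This gives $v_O\leq\|C_1\|^2+\phi(\kappa_0)t_2^2\leq\phi(\kappa_0)v_{\mathcal A}$.

For sharpness, use the second case of Lemma A2. Let $z$ be an equal mixture of centred normal distributions with covariance matrices

$$I_r\pm(\delta/3)^{1/2}\begin{pmatrix}0&U^{\rm T}\\U&0\end{pmatrix}. \tag{A7}$$

These are positive semidefinite because $\delta\leq3$. The kurtosis is at most $K$, and Assumption 1 holds because the first $q-u$ rows of $U$ vanish. By (A5), $v_O\to t^2+\kappa_0t(1-t)$, whereas $v_{\mathcal A}\leq v_{\rm ols}\to1$. Take the supremum over $t$. □

*Proof of Proposition* 2. The total variance is the sum of the variances over any orthonormal basis of matrices $C$. For the active model, use the matrices $\Gamma_{\mathcal A}e_ie_l^{\rm T}$ and $\Gamma_{\mathcal A,0}y_je_l^{\rm T}$, where the $y_j$ are orthonormal eigenvectors of the immaterial covariance matrix of that model.

For the first kind, $C_2=0$ and the variance equals that of least squares. For the second kind, left multiplication by $y_jy_j^{\rm T}$ is self-adjoint and commutes with $A$ and $B$, hence with $\Pi$. It fixes $C_2$, so the matrix of the bilinear form in (4) has rank at most one. The upper bound in the proof of Theorem 1 therefore applies with $m=1$, and gives $v_{\mathcal A}\leq v_{\rm ols}$ when $K=4$.

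If $(p,u,q,r)=(1,2,3,4)$ then $m=2$. For $K>3$, Theorem 1 supplies a model and a target with $v_O>v_{\rm ols}$. The difference $v_O-v_{\rm ols}$ is a quadratic form in $C_2$, which here ranges over a one-dimensional space. It is therefore positive in the direction of $\Gamma_{\mathcal A,0}$ and zero in the directions of $\Gamma_{\mathcal A}$. Its total is positive. □

*Proof of Theorem* 3. We combine a saddle-point argument in the manner of Huber (1964) with a multinomial submodel in the manner of Chamberlain (1987). We may assume that $v_K^*>0$.

*Step* 1: *a least favourable fourth moment.* Let $\mathcal V$ be the set of finite measures $\nu$ on the unit sphere of $\mathbb R^r$ such that $\int(y^{\rm T}w)^4\,d\nu(w)\leq\delta\|y\|^4$ for all $y$. It is convex and weakly compact. Partition $w$ in the same way as $z$. By Lemma A1(a),

$$J_K(M)=\|M\|^2+\max_{\nu\in\mathcal V}\int(w_2^{\rm T}Mw_1)^2\,d\nu(w).$$

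The function

$$\|C_1\|^2+\|L\|^2+\|M\|^2+\int(w_2^{\rm T}Mw_1)^2\,d\nu(w) \tag{A8}$$

is continuous, convex in $(L,M)$ and affine in $\nu$. By the minimax theorem (Sion, 1958), there is a $\nu\in\mathcal V$ for which the minimum of (A8) over the feasible set of (5) equals $v_K^*$.

By Carathéodory's theorem, we may take $\nu$ to have finitely many, pairwise nonparallel atoms $w_j$. Multiply $\nu$ by $1-\epsilon$, where $0<\epsilon<1$, and denote the resulting positive masses by $\nu_j$. Let $(L,M)$ minimize (A8) for this measure over the feasible set, and call the minimum $v$. Then $v\geq(1-\epsilon)v_K^*$.

Put $h_j=w_{j2}^{\rm T}Mw_{j1}$ and $H=\sum_j\nu_jh_jw_jw_j^{\rm T}$. The first-order condition is that, for some $\Delta\in\mathcal D$,

$$L=A(\Delta),\qquad M+H_{21}=B(\Delta).$$

Taking inner products with $(L,M)$ and using feasibility gives

$$v=\|C_1\|^2+\|L\|^2+\|M\|^2+\sum_j\nu_jh_j^2=\|C_1\|^2+\langle C_2,L\rangle . \tag{A9}$$

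*Step* 2: *a path of parameters.* Define $(\beta_\theta,\Sigma_\theta)$ through (2), using the bases (A1) at $\theta\Delta$ and the coordinates

$$\eta+\theta\Omega^{1/2}C_1\Sigma_X^{-1/2},\qquad\Omega+\theta\Omega^{1/2}H_{11}\Omega^{1/2},\qquad\Omega_0+\theta RH_{22}R^{\rm T}.$$

For small $|\theta|$ the envelope dimension and the active responses are unchanged. With $D$ held fixed, and dots denoting derivatives at $\theta=0$,

$$D^{-1}\dot\beta\,\Sigma_X^{1/2}=\begin{pmatrix}C_1\\L\end{pmatrix},\qquad D^{-1}\dot\Sigma D^{-{\rm T}}=H+\begin{pmatrix}0&M^{\rm T}\\M&0\end{pmatrix}. \tag{A10}$$

By (A9), $\dot\psi=v$.

*Step* 3: *the errors.* Fix a large $\tau$. Let $\zeta$ equal each of $\pm\tau w_j$ with probability $\nu_j\tau^{-4}(1+\theta\tau^2h_j)/2$, and equal zero otherwise. Then

$$\mathrm{var}_\theta(\zeta)=\tau^{-2}\sum_j\nu_jw_jw_j^{\rm T}+\theta H .$$

Let $\varepsilon=D(g+\zeta)$, where $g$ is independent of $\zeta$ and is centred normal with covariance $D^{-1}\Sigma_\theta D^{-{\rm T}}-\mathrm{var}_\theta(\zeta)$. For large $\tau$ and then small $|\theta|$ this is well defined, and $\varepsilon$ has mean zero and covariance $\Sigma_\theta$.

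At $\theta=0$ and for $\|y\|=1$, the fourth cumulant of $y^{\rm T}(g+\zeta)$ is at most $E(y^{\rm T}\zeta)^4\leq(1-\epsilon)\delta$. If $\delta>0$, continuity gives $\mathrm{kurt}(\varepsilon)\leq K$ for small $|\theta|$. If $\delta=0$, then $\zeta=0$ and the errors are normal. At $\theta=0$ the error distribution tends to $N(0,\Sigma)$ in total variation as $\tau\to\infty$. Thus, for any $\gamma>0$ and all large $\tau$, the submodel lies in $\mathcal P_K(\gamma)$ for $\theta$ near zero.

*Step* 4: *the information.* Suppose that $\zeta$ is observed along with $(X,Y)$, which only enlarges the class of estimators. The likelihood is a smooth multinomial factor times a smooth normal factor, so the submodel is differentiable in quadratic mean. At $\theta=0$ the multinomial factor has Fisher information $\sum_j\nu_jh_j^2+O(\tau^{-4})$. By (A10), the normal factor has information $\|C_1\|^2+\|L\|^2+\|M\|^2+O(\tau^{-2})$. By (A9), the total information $I_\tau$ tends to $v$ as $\tau\to\infty$.

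The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) now gives, for every $\gamma$ and $\ell$,

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_K(\gamma)}E_P\min[n\{\hat\psi-\psi(P)\}^2,\ell]\ \geq\ E\min(v^2I_\tau^{-1}\chi_1^2,\ell).$$

Let $\tau\to\infty$, $\epsilon\to0$, $\gamma\to0$ and $\ell\to\infty$, in that order. □

*Proof of Theorem* 4. Consider any sequence of models $P_n$ with kurtosis at most $K$, the given $u$ and active responses, and parameters tending to $(\beta,\Sigma)$. Every limit point of their envelopes is a $u$-dimensional $\Sigma$-invariant subspace containing the columns of $\beta$. Hence the envelopes converge to $\mathrm{span}(\Gamma)$, and we may choose convergent bases. Standardize with respect to $P_n$.

By Chebyshev's inequality, the sample moment bounds in the proof of Proposition 1 hold along this sequence. That proof, with $\Delta$ unrestricted, shows that the unconstrained minimizer of (3) has error $O_p(n^{-1/2})$. With probability tending to one, Step 1 of Algorithm 1 therefore finds the active responses and returns a subspace of the form (A1), with $\Delta\in\mathcal D$ and $\Delta=O_p(n^{-1/2})$.

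By continuity, $(\hat C_2,\hat L,\hat M)\to(C_2,L_K,M_K)$ in probability. Substitute (A2) into Step 3. The terms linear in $\Delta$ cancel up to $o_p(n^{-1/2})$, because $(L_K-C_2,M_K)\perp\mathcal T$. Hence

$$\tilde\psi_K-\psi(P_n)=\overline{z_1^{\rm T}C_1x+z_2^{\rm T}L_Kx+z_2^{\rm T}M_Kz_1}+o_p(n^{-1/2}).$$

The summands have mean zero and variance

$$\|C_1\|^2+\|L_K\|^2+E_{P_n}(z_2^{\rm T}M_Kz_1)^2 . \tag{A11}$$

Suppose now that $P_n\in\mathcal P_K(\gamma_n)$ with $\gamma_n\to0$. Then $z$ converges in distribution to $g\sim N(0,I_r)$. Every subsequence has a further subsequence along which all fourth moments of $z$ converge. Along it, define

$$\Psi(f)=\lim E_{P_n}f(z)-Ef(g)$$

for quartic forms $f$. By Fatou's lemma, $\Psi$ is nonnegative on nonnegative forms. Also $\Psi\{(y^{\rm T}z)^4\}\leq\delta\|y\|^4$. Lemma A1(a) therefore gives

$$\limsup_{n\to\infty}E_{P_n}(z_2^{\rm T}M_Kz_1)^2\leq\|M_K\|^2+\delta S(M_K)/6=J_K(M_K).$$

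Thus the upper limit of (A11) is at most $v_K^*$. The truncated squared loss is bounded and Lipschitz, so the remainder does not affect the limiting risk. Since the sequence $P_n$ was arbitrary, $\mathcal R_K(\tilde\psi_K)\leq v_K^*$, and Theorem 3 gives equality.

For a fixed error distribution with kurtosis at most $K$, the expansion gives asymptotic normality. By Lemma A1(b), the variance (A11) is at most

$$\|C_1\|^2+\|L_K\|^2+2J_K(M_K)\leq2v_K^* .$$

The pair $(C_2+s(L_K-C_2),sM_K)$ is feasible in (5) for every $s$ and optimal at $s=1$. Differentiating in $s$ gives $J_K(M_K)=\langle L_K,C_2-L_K\rangle$. Therefore

$$\|C_1\|^2+\|L_K\|^2+2J_K(M_K)=v_{\rm ols}-\|C_2-L_K\|^2 .\qquad\square$$

*Proof of Proposition* 3. Use the second case of Lemma A2, with $k=m_0$, and the errors (A7). The limits of $v_{\rm ols}$ and $v_N$ follow from that lemma, and the limit of $v_O$ was found in the proof of Theorem 2. In (A6) the left side and $t_1$ both tend to $t$, so $\liminf t_2\geq1$. Together with $v_{\mathcal A}\leq v_{\rm ols}$, this gives $v_{\mathcal A}\to1$.

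By continuity, $v_K^*$ converges to the value of (5) for the limiting subspace, with $C_1=0$ and $C_2=C_*$. Any feasible pair for that problem satisfies $\langle L,A_*\rangle+\langle M,U\rangle=sk^{1/2}$. Since $\langle M,U\rangle^2\leq\min(k\|M\|^2,\|M\|_*^2)$, we have $J_K(M)\geq\kappa_1\langle M,U\rangle^2/k$. The Cauchy–Schwarz inequality then gives

$$\|L\|^2+J_K(M)\geq\frac{s^2}{s^2+1/\kappa_1}.$$

By (A4), the pair $sk^{-1/2}(s^2+1/\kappa_1)^{-1}(A_*,U/\kappa_1)$ is feasible, and it attains this bound because $J_K(U)=k\kappa_1$. Substituting $s^2=t/(1-t)$ completes the proof. □
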